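# Alternating-Diffusion with Rough Sensors: a Distance Formula and a Sharp Regularity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating-diffusion is known to act on the variable common to two sensors as a hidden effective diffusion. We determine what the resulting distance measures, and how regular the sensors must be. Suppose that the hidden variables lie on closed manifolds and have positive $C^\alpha$ densities, that the sensor-specific variables are conditionally independent, and that the sensors are $C^{1,\alpha}$ embeddings. For $1/2<\alpha\le1$, the normalized population distance after $m$ rounds at kernel scale $\epsilon$ is an explicit function of a Riemannian distance between the common variables, up to a uniform error $O((m\epsilon)^{\alpha/2}+1/m)$. For $\alpha=1/2$ this is false: the algorithm can erase a coordinate seen by both sensors. With a bi-stochastic normalization, bilipschitz sensors suffice to recover the common metric up to constant factors, above the kernel resolution. This last result holds on Ahlfors regular spaces, with a Poincaré inequality on the common space and a law comparable to the product measure, and also for sufficiently large samples.

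**Keywords:** *Common Variable, Alternating-Diffusion, Diffusion Distance, Hölder Regularity.*

## 1 Introduction

When two sensors record one phenomenon, each recording mixes a variable common to both with effects specific to that sensor. Alternating-diffusion, introduced by Lederman and Talmon [1] in the framework of diffusion maps [2], builds a Markov kernel from each sensor and applies the two kernels in turn. Two samples are then compared through the functions propagated from them.

The main result of [1] (Theorems 3 and 5 of the report) identifies this distance with a seminorm distance between two hidden functions of the common variable. It is stated for bilipschitz sensors. However, the hidden functions still depend on the sensor-specific values at the starting samples, and the seminorm is not compared with a metric on the common space. The identity therefore does not decide whether samples with the same common value become close, or whether samples with different common values stay apart.

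Later analyses concern smooth models. Talmon and Wu [3] assume that each sensor is an isometry for a product metric, and expand one round of the diffusion as the kernel scale tends to zero. Related expansions appear in [4] and, for $C^4$ embeddings without sensor-specific variables, in [5]. High-dimensional noise is studied in [6, 7]. These works do not identify the distance after many rounds, or the regularity that the method needs.

This paper makes three contributions. The precise assumptions are in Section 1.1.

1. For $C^{1,\alpha}$ sensors and positive $C^\alpha$ densities on closed manifolds, with $1/2<\alpha\le 1$ and the conditional independence of [1], the normalized population distance $\Delta_m$ satisfies
$$\Delta_m(a,b)=\Big(1-e^{-\operatorname{dist}_{\mathfrak g}(x_a,x_b)^2/2m\epsilon}\Big)^{1/2}+O\big((m\epsilon)^{\alpha/2}+m^{-1}\big).$$
Here $x_a,x_b$ are the common values of the two samples and $\mathfrak g$ is an explicit Riemannian metric. The algorithm is that of [1], and no product structure is assumed (Theorem 7).
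2. The exponent $1/2$ is sharp. There are $C^{1,1/2}$ sensors and independent uniform hidden variables for which the algorithm erases a common coordinate as $\epsilon\to0$, at every fixed diffusion time $m\epsilon$ (Theorem 10). In particular, the hypotheses of [1] do not guarantee that the common variable is extracted.
3. A closed-form bi-stochastic normalization removes the threshold. Under volume regularity and a Poincaré inequality, it recovers the common metric up to constant factors, above the scale $\sqrt\epsilon$, from any bilipschitz sensors. This holds for finite samples as well (Theorem 14 and Corollary 15).

Several tools are borrowed. The first proof uses the parametrix method for Markov chains [8], with a short final time window as in [9]. The exponent $1/2$ comes from Young's integral [10]; it is familiar from heat kernel estimates with distributional drift [11, 12], and lacunary series are the classical obstruction at the endpoint. That alternating between reversible chains can create a drift is known for lattice walks [13, 14]. Our argument that a fast drift erases a coordinate follows the enhanced dissipation argument of [15]. The normalization is a variant of that of Coifman and Hirn [16]; see also [17]. Its analysis adapts the methods of Nash [18] and Davies [19]. The closest result for a single symmetric kernel of bounded range is that of Murugan and Saloff-Coste [20].

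The remainder of Section 1 states the models and an example. Section 2 contains notation and an elementary estimate. Section 3 describes the two algorithms, Section 4 contains the theorems and their proofs, and Section 5 concludes.

### 1.1 Problem formulation

The hidden triplet $(X,Y,Z)$ has law $\nu$ on $\Omega=\mathcal X\times\mathcal Y\times\mathcal Z$. We observe $g_1(X,Y)$ and $g_2(X,Z)$. Points of $\Omega$ are written $a=(x_a,y_a,z_a)$. The kernel scale is $\epsilon\in(0,1]$, and $h=\sqrt\epsilon$. We consider two models.

**Assumption A($\alpha$).** The spaces $\mathcal X,\mathcal Y,\mathcal Z$ are smooth closed manifolds, and $\mathcal X$ is connected, of dimension $d\ge1$. Given $X$, the variables $Y$ and $Z$ are independent. The pairs $(X,Y)$ and $(X,Z)$ have positive $C^\alpha$ densities $\rho_1$ and $\rho_2$. The sensors are $C^{1,\alpha}$ embeddings into Euclidean spaces.

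In this model, let $\rho_0$ be the density of $X$. In product coordinates, let $G_\ell=(\nabla g_\ell)^T\nabla g_\ell$, and let $A_\ell$ be the $d\times d$ block of $G_\ell^{-1}$ that corresponds to $x$. This block is a positive definite form on the cotangent space of $\mathcal X$. The *effective metric* is the $C^\alpha$ Riemannian metric
$$\mathfrak g(x)=\Big(\mathbb E\big[A_1(X,Y)+A_2(X,Z)\mid X=x\big]\Big)^{-1}.\tag{1}$$

**Assumption B.** The spaces $\mathcal X,\mathcal Y,\mathcal Z$ are compact metric spaces, and products carry the maximum metric. The sensors are bilipschitz maps into arbitrary metric spaces. In addition:

(i) There are probability measures $\mu_x,\mu_y,\mu_z$ that give closed balls of radius $r\le1$ measure comparable to $r^d,r^{d_y},r^{d_z}$, respectively, where $d>0$ and $d_y,d_z\ge0$. We set $d_*=d+d_y+d_z$ and $\mu=\mu_x\otimes\mu_y\otimes\mu_z$.

(ii) For all $x\in\mathcal X$, $R\ge h$ and $f\in L^2(\mu_x)$,
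$$\inf_{t\in\mathbb R}\int_{B(x,R)}|f-t|^2d\mu_x\le C\frac{R^2}{h^{d+2}}\int_{B(x,CR)}\int_{B(x',h)}|f(x')-f(x'')|^2\,d\mu_x(x'')\,d\mu_x(x').\tag{2}$$

(iii) For all $a\in\Omega$, we have $C^{-1}h^{d_*}\le\nu(B(a,h))\le Ch^{d_*}$.

Condition (ii) is the Poincaré inequality at scale $h$ (see [20, Chapter 3]). It holds uniformly in $h$ on connected closed Riemannian manifolds, and this is unaffected by a bilipschitz change of metric. Condition (iii) holds if $d\nu/d\mu$ lies between two positive constants, and it also allows $\nu$ to be discrete. Conditional independence is not assumed in this model.

### 1.2 Illustrative toy problem

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with normalized measure, and let $\iota(u)=(\cos u,\sin u)$. Define
$$\varrho(\eta)=1+\frac12\sum_{j\ge1}2^{-j}\cos(4^j\eta),\qquad S(\eta)=\sum_{j\ge1}8^{-j}\cos(4^j\eta).$$
These Weierstrass series satisfy $\varrho\in C^{1/2}$, $S\in C^{1,1/2}$ and $1/2\le\varrho\le3/2$. Let $\tau:\mathbb T\to\mathbb T$ be the inverse of the $C^{1,1/2}$ diffeomorphism $\eta\mapsto\int_0^\eta\varrho(u)\,du$, where $du$ is ordinary length.

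Let $X=(X_1,X_2)\in\mathbb T^2$ and $Y,Z\in\mathbb T$ be independent and uniform, and set
$$g_1(x,y)=\Big(\iota\big(x_1-S(\tau(y))\sin x_2\big),\ \iota(x_2),\ \iota(\tau(y))\Big),\qquad g_2(x,z)=\big(\iota(x_1),\iota(x_2),\iota(z)\big).\tag{3}$$

This model satisfies Assumptions A($1/2$) and B. Each sensor determines both $X_1$ and $X_2$. Nevertheless, we will see that alternating-diffusion discards $X_1$.

## 2 Preliminaries

### 2.1 Notation

The letters $c,C$ denote positive constants that may change from line to line. They depend on the model (under Assumption B, only on the spaces and the constants in that assumption), but never on $h$, the time or the points. We write $\asymp$ for two-sided bounds, and $r_k=h\sqrt k$. The centered Gaussian density with covariance $\Sigma$ is $\gamma[\Sigma]$. We use the envelopes
$$\Phi_r(v)=r^{-d}e^{-c|v|^2/r^2},\qquad \Theta_r(x,x')=\frac{r}{(r+\operatorname{dist}(x,x'))^{d+1}},$$
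where the constant in $\Phi_r$ may decrease between occurrences.

Under Assumption A, distances and volumes refer to fixed smooth Riemannian metrics. We fix finite atlases whose charts map onto Euclidean balls, extend smoothly past their boundaries, and carry volume to Lebesgue measure. Choose $\kappa\in(0,1)$ so that every point of $\mathcal X$ has a chart containing the coordinate ball of radius $5\kappa$ about it. A chart is *admissible at $\xi$* if it contains the coordinate ball $B(\xi,3\kappa)$.

The function $\Theta_r$ changes by a bounded factor when a point moves by $O(r)$, or when $r$ changes by a bounded factor. Also $\Phi_r\le C\Theta_r$, $\int\Theta_r(x,\cdot)\le C$, and
$$\int\Theta_r(x,w)\,\Theta_{r'}(w,x')\,dw\le C\,\Theta_{r+r'}(x,x').\tag{4}$$
For (4), note that either $r+\operatorname{dist}(x,w)$ or $r'+\operatorname{dist}(w,x')$ is at least half of $r+r'+\operatorname{dist}(x,x')$.

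### 2.2 An estimate of Young type

For an integrable function $U$ on a Euclidean space and $r\ge h$, define
$$N_r(U)=\|U\|_1+\sup_w\Big(\frac r{|w|+h}\Big)^{1/2}\|U(\cdot+w)-U\|_1 .$$
Shifts with $|w|>r$ contribute at most $2\|U\|_1$ to the supremum.

**Lemma 1.** *Let $1/2<\alpha\le1$, and let $F$ be bounded, with $\alpha$-Hölder seminorm $[F]_\alpha$. Then for every vector $v$,*
$$\Big|\int F(s)\big(U(s+hv)-U(s)\big)ds\Big|\le C(1+|v|)^2\,h\,r^{\alpha-1}[F]_\alpha N_r(U).$$

*Proof.* Let $I(w)=\int F\,(U(\cdot+w)-U)$. Changes of variables give $|I(w)|\le[F]_\alpha|w|^\alpha\|U\|_1$ and
$$|I(2w)-2I(w)|=\Big|\int\big(F(s-w)-F(s)\big)\big(U(s+w)-U(s)\big)ds\Big|\le[F]_\alpha|w|^\alpha\|U(\cdot+w)-U\|_1 .$$
Choose $J$ with $2^Jh\le r<2^{J+1}h$, and telescope the sequence $2^{-j}I(2^jhv)$ for $0\le j\le J$. This yields
$$|I(hv)|\le(1+|v|)^2[F]_\alpha N_r(U)\Big(2hr^{\alpha-1}+h^{\alpha+1/2}r^{-1/2}\sum_{j<J}2^{j(\alpha-1/2)}\Big).$$
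Since $\alpha>1/2$, the sum is at most $C(r/h)^{\alpha-1/2}$. □

## 3 Algorithm

### 3.1 Description of the algorithm

For $\ell=1,2$, define
$$W_\ell(a,b)=e^{-|g_\ell(a)-g_\ell(b)|^2/\epsilon},\qquad\omega_\ell(a)=\int W_\ell(a,b)\,d\nu(b),\qquad K_\ell(a,b)=\frac{W_\ell(a,b)}{\omega_\ell(a)},$$
where $|\cdot-\cdot|$ is the distance in the space of measurements. Let $\ell(k)=1$ for odd $k$ and $\ell(k)=2$ for even $k$. As in [1], the functions propagated from $a$ are
$$p_1^a=K_1(a,\cdot),\qquad p_{k+1}^a(b)=\int p_k^a(a')\,K_{\ell(k+1)}(a',b)\,d\nu(a').$$
The distance of [1] after $m$ rounds is $\|p^a_{2m}-p^b_{2m}\|$, with the norm of $L^2(\nu)$. We study its normalized form
$$\Delta_m(a,b)=\frac{\|p^a_{2m}-p^b_{2m}\|}{\big(\|p^a_{2m}\|^2+\|p^b_{2m}\|^2\big)^{1/2}}\in[0,1],\tag{5}$$
and we also determine the denominator.

The *balanced* algorithm replaces $K_\ell$ with
$$B_\ell(a,a')=\int\frac{K_\ell(a,b)K_\ell(a',b)}{\sigma_\ell(b)}\,d\nu(b),\qquad\sigma_\ell(b)=\int K_\ell(a,b)\,d\nu(a).$$
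This kernel is symmetric, Markov and positive semidefinite. We denote the resulting normalized distance by $\widetilde\Delta_m$. When $\nu$ is an empirical measure, it is computed as follows.

> **Algorithm 1** Balanced alternating-diffusion
>
> **Input:** $n$ aligned pairs of measurements. **Output:** the distances $\widetilde\Delta_m(i,j)$.
>
> 1. Form the two Gaussian affinity matrices, and normalize their columns to obtain $\mathbf K_1,\mathbf K_2$.
> 2. Set $\mathbf B_\ell=\mathbf K_\ell^T\operatorname{diag}(\mathbf K_\ell\mathbf 1)^{-1}\mathbf K_\ell$.
> 3. Apply (5), with the Euclidean norm, to columns $i$ and $j$ of $(\mathbf B_2\mathbf B_1)^m$.

### 3.2 Intuitive interpretation

This paragraph is only a guide to the proofs. A step of $K_\ell$ is biased toward regions where the measurements are dense. Its mean displacement in $x$ is roughly $h^2$ times a product of a $C^\alpha$ coefficient and the derivative of a $C^\alpha$ density. The other sensor redraws the sensor-specific variable after each step, so the bias never equilibrates and can accumulate. Such a product is controlled when $\alpha+\alpha>1$, and may diverge otherwise. The balanced kernel follows each step with a time-reversed step, which prevents the accumulation.

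## 4 Analysis

Sections 4.1–4.3 assume A($\alpha$) with $1/2<\alpha\le1$. Section 4.4 treats the toy problem, and Section 4.5 assumes B.

### 4.1 Properties of a single step

In this subsection we fix a sensor and drop its index. We write $y$ for its specific variable, $s=(x,y)$, and $D$ for the dimension of $s$. The hidden *effective kernel* is
$$P(x,x')=\iint\frac{\rho(s)}{\rho_0(x)}K(s,s')\rho(s')\,dy\,dy'.$$

**Lemma 2.** *The function $\bar\omega=h^{-D}\omega$ satisfies $\bar\omega\asymp1$ and $|\bar\omega(s)-\bar\omega(s')|\le C(h+\operatorname{dist}(s,s'))^\alpha$. The integral $\int K(s,s')\rho(s')dy'$ is at most $Ch^{-d}e^{-c\operatorname{dist}(x,x')^2/h^2}$. In a chart admissible at $\xi$, for $x\in B(\xi,2\kappa)$,*
$$\int K(s,s')\rho(s')\,dy'=\gamma[h^2A(s)/2](x'-x)+O\big(h^\alpha\Phi_h(x'-x)\big).$$
*The last two statements also hold with $K(s',s)$ in place of $K(s,s')$.*

*Proof.* The sensor is bilipschitz, so $W(s,s')\le e^{-c\operatorname{dist}(s,s')^2/h^2}$ and $\bar\omega\asymp1$. This gives the upper bound. It also shows that points $s'$ outside a product chart about $s$ contribute exponentially little.

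Inside the chart, write $s'=s+hv$. The exponent of $W$ is $v^TG(s)v+O(h^\alpha|v|^{2+\alpha})$, and both the exponent and $v^TG(s)v$ are at least $c|v|^2$. Hence
$$W(s,s')\rho(s')=\rho(s)e^{-v^TG(s)v}+O(h^\alpha e^{-c|v|^2}).$$
Integration gives $\bar\omega=\pi^{D/2}\rho\,(\det G)^{-1/2}+O(h^\alpha)$, and so the Hölder bound. After division by $\omega(s)$, the main term is the Gaussian density with covariance $h^2G(s)^{-1}/2$. Its $x$-marginal has covariance $h^2A(s)/2$. Dividing by $\omega(s')$ instead changes the result by the factor $1+O(h^\alpha(1+|v|))$. □

In a chart admissible at $\xi$, define the mean displacement $\mathfrak b(x)=\int(x'-x)P(x,x')dx'$, the integral being over the chart. Lemma 2 gives only $\mathfrak b=O(h^{1+\alpha})$, which is too large to be summed over $h^{-2}$ steps. The next lemma shows that $\mathfrak b$ is much smaller on average.

**Lemma 3.** *If the vector field $u$ is supported in $B(\xi,2\kappa)$ and $h\le r\le1$, then*
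$$\Big|\int u\cdot\mathfrak b\,dx\Big|\le Ch^2r^{\alpha-1}N_r(u).$$

*Proof.* Take a smooth partition of unity in $y$, subordinate to the charts. For one of its elements $\psi$, set $U(s)=u(x)\psi(y)/(\rho_0(x)\bar\omega(s))$. By Lemma 2, and because $(|w|+h)^\alpha\le C((|w|+h)/r)^{1/2}$ for $|w|\le r$, we have $N_r(U)\le CN_r(u)$.

Let $\zeta$ be a smooth cutoff, supported in the product chart and equal to $1$ on a fixed neighborhood of $B(\xi,2\kappa)\times\operatorname{supp}\psi$. Up to an error $O(e^{-c/h^2}\|u\|_1)$, the contribution of $\psi$ to $\int u\cdot\mathfrak b$ is
$$h^{-D}\iint U(s)\cdot(x'-x)\,W(s,s')\,(\zeta\rho)(s)(\zeta\rho)(s')\,ds\,ds'.$$
Exchange $s$ and $s'$, average the two expressions, and put $s'=s+hv$. We obtain
$$-\frac h2\int v_x\cdot\int F_v(s)\big(U(s+hv)-U(s)\big)ds\,dv,\qquad F_v(s)=W(s,s+hv)(\zeta\rho)(s)(\zeta\rho)(s+hv),$$
where $v_x$ is the $x$-component of $v$.

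When $s$ and $s+hv$ are both in the convex product chart, $W(s,s+hv)=e^{-|V(s)|^2}$ with $V(s)=\int_0^1\nabla g(s+thv)v\,dt$. Here $|V|\asymp|v|$ and $[V]_\alpha\le C|v|$. The remaining factors of $F_v$ are globally Hölder, and their product vanishes for all other $s$. Thus $[F_v]_\alpha\le Ce^{-c|v|^2}$. Apply Lemma 1 and integrate over $v$. □

### 4.2 The hidden effective densities

Fix $a$, and let $f_k(x)=\rho_0(x)\,\mathbb E[p_k^a\mid X=x]$. The function $p_k^a$ depends only on the variables of sensor $\ell(k)$. By conditional independence, its conditional mean given the variables of the other sensor is $f_k/\rho_0$. Therefore, for $k\ge1$ and $\ell=\ell(k+1)$,
$$p^a_{k+1}(s)=\int\frac{f_k(x')}{\rho_0(x')}K_\ell(s',s)\rho_\ell(s')\,ds',\qquad f_{k+1}(x)=\int f_k(x')P_\ell(x',x)\,dx'.\tag{6}$$
The second identity is Theorem 3 of [1].

We compare this recursion with one whose coefficients are frozen at a point $\xi$. In a chart, let
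$$\Gamma_\ell^\xi=\mathbb E\big[\gamma[h^2A_\ell/2]\mid X=\xi\big],\qquad\Gamma^\xi_{i,k}=\Gamma^\xi_{\ell(i+1)}*\cdots*\Gamma^\xi_{\ell(k)}\quad(i<k).$$
With $r=r_{k-i}$, the function $\Gamma^\xi_{i,k}$ is a mixture of centered Gaussians whose covariances lie between $cr^2I$ and $Cr^2I$. Hence
$$|\nabla^j\Gamma^\xi_{i,k}|\le Cr^{-j}\Phi_r\quad(j\le2),\qquad|\Gamma^\xi_{i,k}-\Gamma^{\xi'}_{i,k}|\le C|\xi-\xi'|^\alpha\Phi_r.\tag{7}$$
For the second bound, couple the sensor-specific variables of each step so that they agree with probability $1-O(|\xi-\xi'|^\alpha)$. The two total covariances then differ by $O(r^2|\xi-\xi'|^\alpha)$ in mean. Lemma 2 and (7) give, for $x\in B(\xi,2\kappa)$,
$$P_\ell(x,x')=\Gamma^\xi_\ell(x'-x)+O\big((h+|x-\xi|)^\alpha\Phi_h(x'-x)\big).\tag{8}$$
This remains true for all $x'\in\mathbb R^d$ if $P_\ell$ is extended by zero outside the chart.

Fix a smooth cutoff $0\le\chi\le1$, equal to $1$ on $B(0,\kappa)$ and supported in $B(0,3\kappa/2)$. Set
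$$\varphi^\xi_{i,k}(x)=\chi(x-\xi)\,\Gamma^\xi_{i,k}(\xi-x),\qquad H_k(x)=\Theta_{r_k}(x,x_a).$$
We will prove, by induction on $k$, that for all $x,x'$,
$$f_k(x)\le MH_k(x),\qquad|f_k(x)-f_k(x')|\le M\Big(\frac{\operatorname{dist}(x,x')+h}{r_k}\Big)^{1/2}\big(H_k(x)+H_k(x')\big).\tag{9}$$

**Lemma 4.** *Suppose that $r_k\le\kappa/2$ and that (9) holds at all times less than $k$. Then for $1\le i<k$, in any chart admissible at $\xi$,*
$$\Big|f_k(\xi)-\int f_i\,\varphi^\xi_{i,k}\Big|\le CMr_{k-i}^\alpha H_k(\xi),$$
*where $C$ does not depend on $M$.*

*Proof.* Write $\varphi_j=\varphi^\xi_{j,k}$. By (8) and the upper bound in Lemma 2, $|P_{\ell(k)}(x,\xi)-\varphi_{k-1}(x)|\le Ch^\alpha\Theta_h(x,\xi)$. By (4) and (6),
$$\Big|f_k(\xi)-\int f_{k-1}\varphi_{k-1}\Big|\le CMh^\alpha H_k(\xi).\tag{10}$$

Now let $i\le j\le k-2$. Put $r=r_{k-j}$, $\varphi=\varphi_{j+1}$, $P=P_{\ell(j+1)}$ and $\Gamma=\Gamma^\xi_{\ell(j+1)}$. Let $P\varphi(x)=\int P(x,x')\varphi(x')dx'$. We claim that
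$$P\varphi(x)-\varphi_j(x)=\mathfrak b(x)\cdot\nabla\varphi(x)+O\big(h^2r^{\alpha-2}\Theta_r(x,\xi)\big).\tag{11}$$
Outside $B(\xi,2\kappa)$, the functions $\varphi_j$ and $\nabla\varphi$ vanish, and $P\varphi\le Ce^{-c/h^2}$. This suffices, since $\Theta_r\ge ch$.

Inside that ball, expand $\varphi$ to first order at $x$, in both $P\varphi$ and $\Gamma*\varphi$. The constant terms agree up to an exponentially small error. The linear terms are $\mathfrak b\cdot\nabla\varphi$ and $0$, since $\Gamma$ is even. By (7) and (8), the remainders differ by at most
$$C(h+|x-\xi|)^\alpha\int\Phi_h(v)|v|^2\sup_{0\le t\le1}|\nabla^2\varphi(x+tv)|\,dv\le Ch^2r^{\alpha-2}\Phi_r(x-\xi).$$
Finally, $\Gamma*\varphi-\varphi_j$ comes from commuting the convolution with the cutoff. Since $\Gamma$ is even, it is $O(h^2r^{-1}\Phi_r(x-\xi))$. This proves (11).

Let $\bar r=\min(r,r_j)$ and $u=f_j\nabla\varphi$. For $|w|\le\bar r$, (7) and (9) give
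$$|u(x+w)-u(x)|\le CM\Big(\frac{|w|+h}{\bar r}\Big)^{1/2}r^{-1}H_j(x)\Phi_r(x-\xi).$$
They also give $|u|\le CMr^{-1}H_j\Phi_r(\cdot-\xi)$. By (4), $N_{\bar r}(u)\le CMr^{-1}H_k(\xi)$. Multiply (11) by $f_j$, integrate, and apply Lemma 3:
$$\Big|\int f_{j+1}\varphi_{j+1}-\int f_j\varphi_j\Big|\le CMh^2\big(r_{k-j}^{\alpha-2}+r_{k-j}^{-1}r_j^{\alpha-1}\big)H_k(\xi).$$
Since $r_j\ge r_{j-i+1}$, the sum over $j$ is at most $CMr_{k-i}^\alpha H_k(\xi)$. Adding (10) completes the proof. □

**Lemma 5.** *There are constants $M$ and $r_*\in(0,\kappa/2]$ such that (9) holds whenever $r_k\le r_*$.*

*Proof.* By Lemma 2, $f_1\le C_1H_1$. This gives both parts of (9) at $k=1$, for any $M\ge C_1$.

Assume (9) at all times less than $k$. Enlarging $C_1$ if necessary, Lemma 4 with $i=1$ gives
$$f_k\le C_1(1+Mr_*^\alpha)H_k\le2C_1H_k,$$
provided that $Mr_*^\alpha\le1$. Let $\Lambda\ge1$ be a constant to be chosen, and set $M=4C_1\sqrt\Lambda$. Given $\xi,\xi'$, put $\bar\delta=\operatorname{dist}(\xi,\xi')+h$. If $\bar\delta\ge r_k/4\Lambda$, the second part of (9) follows from the bound just proved.

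Otherwise, let $j=\lceil(\Lambda\bar\delta/h)^2\rceil$ and $i=k-j$. Then $\Lambda\bar\delta\le r_j\le2\Lambda\bar\delta$ and $i\ge3k/4$. For small $r_*$, one chart is admissible at both points. By (7), the function $\psi=\varphi^\xi_{i,k}-\varphi^{\xi'}_{i,k}$ satisfies
$$|\psi|\le C(\bar\delta/r_j+\bar\delta^\alpha)\,\Phi_{r_j}(\cdot-\xi),\qquad\Big|\int\psi\Big|\le Cr_j .$$
Write $\int f_i\psi=\int(f_i-f_i(\xi))\psi+f_i(\xi)\int\psi$. Use (9) at time $i$, and apply Lemma 4 at $\xi$ and at $\xi'$. The result is
$$|f_k(\xi)-f_k(\xi')|\le CM\Big[\Big(\frac{\bar\delta}{r_j}+\bar\delta^\alpha\Big)\Big(\frac{r_j}{r_k}\Big)^{1/2}+r_j^\alpha\Big]\big(H_k(\xi)+H_k(\xi')\big).$$
Since $\bar\delta^\alpha\le r_*^\alpha(\bar\delta/r_k)^{1/2}$, the right side is at most
$$C_2M\big(\Lambda^{-1/2}+\Lambda r_*^\alpha\big)(\bar\delta/r_k)^{1/2}\big(H_k(\xi)+H_k(\xi')\big),$$
where $C_2\ge1$ does not depend on $\Lambda$, $M$ or $r_*$. Choose $\Lambda=4C_2^2$. Then choose $r_*$ so small that $C_2\Lambda r_*^\alpha\le1/2$ and $Mr_*^\alpha\le1$. This closes the induction. □

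### 4.3 The alternating-diffusion distance

Set $r=\sqrt{m\epsilon}$, $e_m=r^\alpha+1/m$ and $t_0=r_*^2/2$. The following lemma passes from the hidden densities back to the observable functions.

**Lemma 6.** *Let $m\epsilon\le t_0$. In a chart containing $B(x_a,4\kappa)$, set $\Sigma_a=\frac{r^2}2\mathfrak g(x_a)^{-1}$. Then for all $(x,z)\in\mathcal X\times\mathcal Z$,*
$$\rho_0(x)^{1/2}p^a_{2m}(x,z)=\rho_0(x_a)^{-1/2}\gamma[\Sigma_a](x-x_a)\,\mathbf 1_{B(x_a,\kappa/2)}(x)+O\big(e_m\Theta_r(x,x_a)\big).$$

*Proof.* By (6) and Lemmas 2 and 5, $p^a_{2m}\le C\Theta_r(\cdot,x_a)$. This settles the case $m=1$. For $m\ge2$, let $k=2m-1$ and apply Lemma 4 with $i=1$.

For $\xi\notin B(x_a,\kappa/4)$, the integral $\int f_1\varphi^\xi_{1,k}$ is exponentially small in $r^{-2}$. Hence $f_k(\xi)=O(r^\alpha\Theta_r(\xi,x_a))$ there. By (6), the claim follows outside $B(x_a,\kappa/2)$.

For $\xi\in B(x_a,\kappa)$, we make three replacements in $\int f_1\varphi^\xi_{1,k}$. We replace $f_1$ by its Gaussian approximation from Lemma 2, remove the cutoff, and replace $\Gamma^\xi_{1,k}$ by $\Gamma^{x_a}_{1,k}$ using (7). Each costs $O(r^\alpha\Theta_r(\xi,x_a))$, because $|v|^\alpha\Phi_r(v)\le Cr^\alpha\Phi_r(v)$.

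Insert the result into the first identity of (6), and use Lemma 2 for the last step. Replacing $\rho_0$ by $\rho_0(x_a)$ has a cost of the same order. For $x\in B(x_a,\kappa/2)$, we obtain
$$\rho_0(x)^{1/2}p^a_{2m}(x,z)=\rho_0(x_a)^{-1/2}\,\mathbb E\,\gamma[\widehat\Sigma](x-x_a)+O\big(r^\alpha\Theta_r(x,x_a)\big).$$
Here $\widehat\Sigma$ is a sum of $2m$ independent matrices. The first is $h^2A_1(x_a,y_a)/2$ and the last is $h^2A_2(x,z)/2$. The others are distributed as $h^2A_\ell/2$ given $X=x_a$, with $m-1$ terms for each sensor.

By (1), $\mathbb E\widehat\Sigma=\Sigma_a+O(h^2)$ and $\mathbb E|\widehat\Sigma-\Sigma_a|^2\le Cmh^4$. A second-order Taylor expansion in the covariance gives $\mathbb E\gamma[\widehat\Sigma]=\gamma[\Sigma_a]+O(m^{-1}\Phi_r)$. □

**Theorem 7.** *Suppose that Assumption A($\alpha$) holds with $1/2<\alpha\le1$. Then for all $\epsilon\in(0,1]$, $m\ge1$ and $a,b\in\Omega$,*
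$$\Big|\Delta_m(a,b)-\Big(1-e^{-\operatorname{dist}_{\mathfrak g}(x_a,x_b)^2/2m\epsilon}\Big)^{1/2}\Big|\le C\Big((m\epsilon)^{\alpha/2}+\frac1m\Big).\tag{12}$$
*Moreover, let $\varpi$ be the density of $X$ with respect to the volume of $\mathfrak g$. For $m\epsilon\le t_0$,*
$$\|p^a_{2m}\|^2=\frac{1+O\big((m\epsilon)^{\alpha/2}+1/m\big)}{(2\pi m\epsilon)^{d/2}\,\varpi(x_a)}.\tag{13}$$

*Proof.* For $m\epsilon>t_0$, (12) is trivial, so assume $m\epsilon\le t_0$. Let $U_a=\rho_0(x_a)^{-1/2}\gamma[\Sigma_a](\cdot-x_a)$. In $L^2(dx\,\nu(dy,dz\mid x))$, Lemma 6 approximates $\rho_0^{1/2}p^a_{2m}$ by a truncation of $U_a$, with error $O(e_mr^{-d/2})$. The part removed by the truncation is exponentially small in $L^2(\mathbb R^d)$. Since $\|U_a\|_2^2=(2\pi r^2)^{-d/2}/\varpi(x_a)$, we obtain (13).

Choose a chart containing $B(x_a,5\kappa)$. If $x_b\notin B(x_a,\kappa)$, then $\langle p^a_{2m},p^b_{2m}\rangle\le Cr$ by (4). Both functions are probability densities, so their norms are at least $1$. Thus both terms in (12) are $1-O(r)$.

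Otherwise, let $v=x_b-x_a$. The quotient (5) changes by $O(e)$ when the pair of functions changes by a relative error $e$. Hence $\Delta_m(a,b)$ is within $O(e_m)$ of the same quotient formed from $U_a$ and $U_b$.

Now replace $U_b$ by $U_a(\cdot-v)$. The new quotient is exactly
$$F\big(|v|_{\mathfrak g(x_a)}/r\big),\qquad F(u)=(1-e^{-u^2/2})^{1/2}.$$
If $|v|\le r$, the replacement has relative error $O(r^\alpha)$. If $|v|>r$, it changes the square of the quotient by $O(|v|^\alpha e^{-c|v|^2/r^2})=O(r^\alpha)$, and the new quotient is bounded below. In both cases the cost is $O(r^\alpha)$.

Finally, $\operatorname{dist}_{\mathfrak g}(x_a,x_b)=|v|_{\mathfrak g(x_a)}(1+O(|v|^\alpha))$, the two quantities are comparable, and $|F'(u)|\le Ce^{-u^2/4}$. Replacing $|v|_{\mathfrak g(x_a)}$ by the distance therefore costs another $O(r^\alpha)$. □

In other words, for $1\ll m\ll1/\epsilon$, the observable distance is a function of the two common values alone, up to a vanishing error. The sensor-specific variables enter the leading term only through the average (1). For pairs at distance $O(\sqrt{m\epsilon})$, formula (12) can be inverted to give $\operatorname{dist}_{\mathfrak g}$ with error $o(\sqrt{m\epsilon})$.

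### 4.4 Loss of a common coordinate at $\alpha=1/2$

We return to the toy problem (3). Let $q$ be the probability density on $\mathbb T$ proportional to $e^{-(2-2\cos u)/h^2}$, and let $Q$ denote convolution with $q$. The density $q$ is even, has Gaussian tails at scale $h$, and satisfies $q\asymp1/h$ on $[-h,h]$. It is a power series in $\cos u$ with positive coefficients. Consequently,
$$\hat q(j)\ge0,\qquad1-\hat q(j)\asymp\min(1,j^2h^2).\tag{14}$$

In the coordinates $(x_1-S(\eta)\sin x_2,\ x_2,\ \eta)$, where $\eta=\tau(y)$, the law of $(X,Y)$ has density $\varrho(\eta)$, and $W_1$ is a product of three factors proportional to $q$. An effective step of Sensor 1 is therefore as follows. Draw $\eta$ from $\varrho$, and draw $\eta'$ from the density $q(\eta'-\eta)\varrho(\eta')/Q\varrho(\eta)$. Independently, draw $u_1,u_2$ from $q$. Then move to
$$x_2'=x_2+u_2,\qquad x_1'=x_1+u_1+S(\eta')\sin x_2'-S(\eta)\sin x_2.\tag{15}$$
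An effective step of Sensor 2 is $x'=x+(u_1,u_2)$.

Let $\mathsf F_1,\mathsf F_2$ be the corresponding operators on densities, and let $\mathsf F=\mathsf F_1\mathsf F_2$. Each is an average of measure-preserving maps, so it is a contraction on $L^2(\mathbb T^2)$. Each commutes with averaging over $x_1$, and so preserves the space $\mathcal N$ of functions whose average over $x_1$ is zero.

**Lemma 8.** *As $h\to0$, we have $\beta_h:=\mathbb E[S(\eta')-S(\eta)]\asymp h^2\log(1/h)$.*

*Proof.* We have $\beta_h=\int(\varrho/Q\varrho)\,J$, where
$$J(\eta)=\int q(u)\varrho(\eta+u)\big(S(\eta+u)-S(\eta)\big)du.$$
The factor multiplying $q(u)$ is $\varrho(\eta)S'(\eta)u+O(|u|^{3/2})$, so $J=O(h^{3/2})$. Also $\varrho/Q\varrho=1+O(h^{1/2})$. Thus
$$\beta_h=\int S\,(\varrho-Q\varrho)+O(h^2)=\frac14\sum_{j\ge1}16^{-j}\big(1-\hat q(4^j)\big)+O(h^2).$$
By (14), each term with $4^j\le1/h$ is comparable to $h^2$, and the remaining terms sum to $O(h^2)$. □

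**Lemma 9.** *For every $t>0$, $\ \sup_{m\ge t/h^2}\|\mathsf F^m\|_{\mathcal N\to\mathcal N}\to0$ as $h\to0$.*

*Proof.* Fix an integer $N\ge1$. Let $\Pi$ be the projection onto the Fourier modes $(j_1,j_2)$ with $j_1\ne0$ and $|j_1|,|j_2|\le N$. For $h\le1/N$ and $u\in\mathcal N$, (14) gives
$$\|u\|^2-\|\mathsf Fu\|^2\ge\|u\|^2-\|\mathsf F_2u\|^2\ge cN^2h^2\|u-\Pi u\|^2.\tag{16}$$

Fix $\Lambda>0$, and let $w=\lfloor\Lambda/\beta_h\rfloor$. By Lemma 8, $wh^2\to0$ and $w\beta_h\to\Lambda$. Lift the chain to $\mathbb R^2$. By (15), in one round the increment of $x_1$ has conditional mean $\beta_h\sin x_2+O(h^2)$, and the increment of $x_2$ has mean zero. Both increments have second moment $O(h^2)$.

Over $w$ rounds, the martingale parts thus have variance $O(wh^2)\to0$. The chain started at $x$ therefore ends at $(x_1+\Lambda\sin x_2,\ x_2)$, up to an error that tends to zero in mean, uniformly in $x$. It follows that each matrix entry of $\Pi\mathsf F^w\Pi$ converges either to zero or to an integral
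$$\int e^{ijx_2+ij_1\Lambda\sin x_2}\,dx_2,\qquad j_1\ne0.$$
These finitely many integrals tend to zero as $\Lambda\to\infty$, by the Riemann–Lebesgue lemma in the variable $\sin x_2$. Fix $\Lambda$ so that $\|\Pi\mathsf F^w\Pi\|\le1/N$ for all small $h$.

Take $u\in\mathcal N$ of norm one, and put $\vartheta_j=\|(I-\Pi)\mathsf F^ju\|$. By (16), $\sum_j\vartheta_j^2\le C/(N^2h^2)$. For small $h$ we have $w\le m/2$. Hence for $0\le j\le m/2$,
$$\|\mathsf F^mu\|\le\|\mathsf F^{j+w}u\|\le\vartheta_{j+w}+\vartheta_j+1/N.$$
Averaging over $j$ and using the Cauchy–Schwarz inequality gives $\|\mathsf F^mu\|\le C/(N\sqrt t)+1/N$. Since $N$ is arbitrary, the lemma follows. □

**Theorem 10.** *For the model (3), which satisfies Assumption A($1/2$), and for every $t>0$,*
$$\lim_{\epsilon\to0}\ \sup_{m\epsilon\ge t}\ \sup_{a\in\Omega}\ \big\|p^a_{2m}-q^{*2m}(x_2-x_{a,2})\big\|=0.$$
*In particular, if $x_{a,2}=x_{b,2}$, then $\Delta_m(a,b)\to0$ uniformly in $m\ge t/\epsilon$, whatever the values of $x_{a,1}$ and $x_{b,1}$.*

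*Proof.* After $k$ steps, $x_2$ is a shift of a sum of $k$ independent variables with density $q$. By (15), the same is true of $x_1$, conditionally on all variables other than the $u_1$'s. Therefore $f_k\le\|q^{*k}\|_\infty^2$. By (14),
$$\|q^{*k}\|_\infty\le\sum_je^{-ckh^2j^2}+e^{-c(k-2)}\|q\|_2^2 .$$
Since $\|q\|_2^2\le C/h$, this is bounded by a constant depending only on $t$ when $kh^2\ge t/3$.

For small $h$, write $m-1=m'+m''$ with $m',m''\ge t/3h^2$. By (6), $p^a_{2m}=\mathsf F_2\mathsf F^{m''}f_{2m'+1}$. The component of $f_{2m'+1}$ in $\mathcal N$ has bounded norm, so its contribution tends to zero by Lemma 9. What remains is the average of $p^a_{2m}$ over $x_1$, which is $q^{*2m}(x_2-x_{a,2})$. The last assertion follows because the denominator in (5) is at least $1$. □

Take $x_a=(0,0)$, $x_b=(\pi,0)$ and a small fixed $t=m\epsilon$. Formula (12) would give $\Delta_m(a,b)$ close to $1$, whereas the limit is $0$. Thus (12) fails for $\alpha\le1/2$, even with an arbitrary error term that vanishes as $m\to\infty$ and $m\epsilon\to0$.

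### 4.5 The balanced distance for bilipschitz sensors

We now work under Assumption B. Write
$$\delta(a,b)=\operatorname{dist}(x_a,x_b),\qquad V(R)=\min(R,1)^d,\qquad\Omega(x,R)=\{a:\operatorname{dist}(x_a,x)\le R\}.$$
Let $\delta_\ell$ be the distance between the variables seen by sensor $\ell$, and let $d_1=d+d_y$ and $d_2=d+d_z$.

For a Borel set $E$ with closed $h$-neighborhood $E^h$, condition (iii) and Fubini's theorem give $\nu(E)\le C\mu(E^h)$ and $\mu(E)\le C\nu(E^h)$. Hence $\nu(\Omega(x,R))\asymp V(R)$ for $R\ge2h$, and similarly for balls of $\delta_\ell$ and balls in $\Omega$. Summing over dyadic shells gives $\omega_\ell\asymp h^{d_\ell}$, $\sigma_\ell\asymp1$, and
$$ch^{-d_\ell}e^{-C\delta_\ell^2/h^2}\le K_\ell\le Ch^{-d_\ell}e^{-c\delta_\ell^2/h^2}.\tag{17}$$
The upper bound also holds for $B_\ell$.

Let $T=B_2B_1$, which is a bi-stochastic operator. The balanced propagation from $a$ after $m$ rounds is the kernel $u_m^a=T^m(\cdot,a)$. One round is a path $a_0,b_1,a_1,b_2,a_2$. If $a_0$ has law $\nu$, then $(a_{\ell-1},b_\ell)$ and $(a_\ell,b_\ell)$ both have density $K_\ell$ with respect to $\nu\otimes\nu$.

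Let $a^\circ=(x_{a_0},y_{a_0},z_{a_2})$. Then $\delta_1(a_0,a_1)+\delta_2(a_1,a_2)\ge c\big(\delta(a_0,a_2)+\operatorname{dist}(a_1,a^\circ)\big)$. Since $d_*-d_1-d_2=-d$, integration over $a_1$ gives the upper bound in
$$ch^{-d}\,\mathbf 1_{\delta(a_0,a_2)\le5h}\le T(a_2,a_0)\le Ch^{-d}e^{-c\delta(a_0,a_2)^2/h^2}.\tag{18}$$
The lower bound follows from (17) by keeping only the paths with $a_1\in B(a^\circ,h)$ and $\delta_\ell(b_\ell,a_1)\le2h$. We call these paths *short*. They stay within $\delta$-distance $5h$ of $a_0$.

**Lemma 11.** *For $R\ge2h$ and bounded measurable functions $v,\tilde v$ on $\Omega$,*
$$\inf_{t\in\mathbb R}\int_{\Omega(x,R)}|v-t|^2d\nu\le C\frac{R^2}{h^2}\int_{\Omega(x,CR)}\mathcal E\,d\nu,\qquad\mathcal E(a)=h^{-d}\int_{\delta(a,a')\le5h}|v(a)-\tilde v(a')|^2d\nu(a').$$

*Proof.* Let $f(x')$ be the $\nu$-average of $\tilde v$ over $\Omega(x',2h)$. By Jensen's inequality, $|v(a)-f(x')|^2\le C\mathcal E(a)$ whenever $\operatorname{dist}(x_a,x')\le3h$. Hence, for $\operatorname{dist}(x',x'')\le h$,
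$$|f(x')-f(x'')|^2\le Ch^{-d}\int_{\Omega(x',2h)}\mathcal E\,d\nu.$$
By (2), there is a $t$ for which $\int_{B(x,2R)}|f-t|^2d\mu_x$ satisfies the asserted bound. Average the inequality $|v(a)-t|^2\le C\mathcal E(a)+2|f(x')-t|^2$ over $x'\in B(x_a,h)$, and integrate over $a\in\Omega(x,R)$. □

**Lemma 12.** *For all $m\ge1$, we have $\|u_m^a\|^2\asymp1/V(r_m)$, and*
$$\int(u_m^a)^2e^{2\delta(a,\cdot)/r_m}d\nu\le\frac C{V(r_m)},\qquad\int u_m^a\,e^{\delta(a,\cdot)/2r_m}d\nu\le C.\tag{19}$$

*Proof.* Since $T$ is bi-stochastic,
$$\|u\|^2-\|Tu\|^2=\iint T(a',a)\,|u(a)-Tu(a')|^2\,d\nu\,d\nu .$$
Cover $\mathcal X$ by balls of radius $R\ge2h$ centered at a maximal $R$-separated set. Their dilates have bounded overlap. Lemma 11, with $v=u$ and $\tilde v=Tu$, and (18) give
$$\|u\|^2\le C(R/h)^2\big(\|u\|^2-\|Tu\|^2\big)+C\|u\|_1^2/V(R).$$
The sequence $\|u_m^a\|$ is nonincreasing. Summing over the times $m,\dots,2m-1$ yields
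$$\|u_{2m}^a\|^2\le C(R/r_m)^2\|u_m^a\|^2+C/V(R).$$
Take $R$ to be a small constant multiple of $r_m$, which is allowed once $m$ exceeds a constant. Then $V(r_{2m})\|u^a_{2m}\|^2\le\frac12V(r_m)\|u^a_m\|^2+C$. Smaller $m$ are covered by (18). Hence $\|u_m^a\|^2\le C/V(r_m)$ for all $m$.

Next, let $\psi=\delta(a,\cdot)/r$ with $\lambda=h/r\le1$, and let $B=B_\ell$. Write $e^\psi Be^{-\psi}=B+E_1+E_2$, where $E_1$ and $E_2$ have the kernels of $B$ multiplied by $\sinh$ and by $\cosh-1$ of the increment of $\psi$. The operator $E_1$ is antisymmetric. By Schur's test, $\|E_1\|\le C\lambda$ and $\|E_2\|\le C\lambda^2$. Since $\langle Bu,E_1u\rangle=\langle Bu-u,E_1u\rangle$ and $0\le B\le I$,
$$\|e^\psi Be^{-\psi}u\|^2\le\|Bu\|^2+\|u-Bu\|^2+C\lambda^2\|u\|^2\le(1+C\lambda^2)\|u\|^2 .$$

Let $J_m$ be $V(r_m)$ times the first integral in (19). For $m\le m'\le4m$, the last bound with $r=r_{m'}$ gives
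$$J_{m'}\le CV(r_m)\int(u_m^a)^2e^{2\delta(a,\cdot)/r_{m'}}d\nu\le CJ_m.$$
For $m'=4m$, the Cauchy–Schwarz inequality and the unweighted bound improve this to $J_{4m}\le CJ_m^{1/2}$. By (18), $J_1\le C$. Thus $J_m\le C$ for all $m$.

The second bound in (19) follows by Cauchy–Schwarz, since $\int e^{-\delta(a,\cdot)/r_m}d\nu\le CV(r_m)$. It places half of the mass of $u_m^a$ in $\Omega(x_a,Cr_m)$, which gives $\|u_m^a\|^2\ge c/V(r_m)$. □

**Lemma 13.** *There are constants $C_0\ge2$ and $c_0\in(0,1)$ with the following property. If $r\ge C_0h$, $\delta(a,b)\le r$ and $m\ge C_0(r/h)^2$, then $\int\min(u_m^a,u_m^b)\,d\nu\ge c_0$.*

*Proof.* The integral is nondecreasing in $m$, so it suffices to find one suitable time. Let $\lambda=h/r\le1/2$ and $m_0=\lceil\lambda^{-2}\rceil$. By Lemma 12, each of $u^a_{m_0}$ and $u^b_{m_0}$ is at least $c/V(r)$ on a set $E\subset\Omega(x_a,Cr)$ that carries half of its mass. By Cauchy–Schwarz, $\nu(E)\ge cV(r)$.

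Let $\phi$ be the probability density proportional to $e^{-\delta(a,\cdot)/r}$. Then $\phi\le C/V(r)$, and both sets satisfy $\int_E\phi\ge\beta$ for a constant $\beta\in(0,1)$. Fix a constant $\Lambda\ge1$ such that $O=\Omega(x_a,\Lambda r)$ satisfies $\int_{O^c}\phi\le\beta/8$.

Let $1\le L\le1/\lambda$. For either set $E$, define
$$v_k=\log T^k\max(\mathbf 1_E,e^{-L})\in[-L,0],\qquad I_k=\int\phi v_k\,d\nu,\qquad\mathcal V_k=\inf_t\int_O|v_k-t|^2\phi\,d\nu.$$
We claim that, with constants independent of $L$,
$$I_{k+1}-I_k\ge c\lambda^2\mathcal V_k/L-C\lambda^2.\tag{20}$$

Consider one step $e^{v'}=B_\ell e^v$, with $-L\le v\le0$. Let the pair $(\mathsf a,\mathsf b)$ have density $K_\ell$, and put $e^{\tilde v(\mathsf b)}=\mathbb E[e^{v(\mathsf a)}\mid\mathsf b]$. Then $e^{v'(\mathsf a)}=\mathbb E[e^{\tilde v(\mathsf b)}\mid\mathsf a]$. The increments $s=v(\mathsf a)-\tilde v(\mathsf b)$ and $s'=\tilde v(\mathsf b)-v'(\mathsf a)$ therefore satisfy $\mathbb E[e^s\mid\mathsf b]=\mathbb E[e^{s'}\mid\mathsf a]=1$. With $\Psi(s)=e^s-1-s$, it follows that
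$$\int\phi\,(v'-v)\,d\nu=\mathbb E[\phi(\mathsf b)\Psi(s)]+\mathbb E[\phi(\mathsf a)\Psi(s')]-\mathbb E\big[(\phi(\mathsf a)-\phi(\mathsf b))s\big].$$

Let $\vartheta=|\phi(\mathsf a)/\phi(\mathsf b)-1|$. By (17), $\mathbb E[\vartheta^j\mid\mathsf b]\le C\lambda^j$ for $j=2,3$. Also $\Psi(s)\ge\frac13\min(s^2,|s|)$. For $|s|\le L$, this implies $\Psi(s)\ge s^2/3L$ and
$$\vartheta|s|\le\tfrac12\Psi(s)+\tfrac32\vartheta^2+36L\vartheta^3 .$$
To check the latter, treat $|s|\le1$ first, and otherwise distinguish $\vartheta\le1/6$ from $\vartheta>1/6$. Since $L\lambda\le1$ and $\mathbb E\phi(\mathsf b)\le C$, we obtain
$$\int\phi\,(v'-v)\,d\nu\ge\frac1{6L}\,\mathbb E\big[\phi(\mathsf b)s^2+\phi(\mathsf a)s'^2\big]-C\lambda^2.$$

Add this inequality for the two steps of a round. Along a path, the four increments sum to $v_k(a_0)-v_{k+1}(a_2)$. Keep only the short paths that start in $\Omega(x_a,C\Lambda r)$; on these, $\phi\ge c/V(r)$. The lower bound in (18) and Lemma 11, with $v=v_k$ and $\tilde v=v_{k+1}$, now give (20).

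Let $t_*\ge1$ be a large constant and $k_0=\lceil t_*\lambda^{-2}\rceil$. Since $I_0\ge-(1-\beta)L$, (20) gives $I_k\ge-(1-\beta)L-Ct_*$ for $k\le k_0$. Choose $L$ to be a fixed large multiple of $t_*$, so that $I_k\ge-(1-\beta/2)L$.

Sum (20) and use $I_{k_0}\le0$. The average of $\mathcal V_k$ over $k<k_0$ is then at most $CL^2/t_*$. Hence there is a single $k<k_0$ at which $\mathcal V_k\le CL^2/t_*$ for both sets $E$.

At this time, the function $1+v_k/L$ takes values in $[0,1]$, and its $\phi$-mean over $O$ is at least $3\beta/8$. By Chebyshev's inequality, it is below $\beta/4$ on a subset of $O$ of $\phi$-measure at most $C/(t_*\beta^2)$. Fix $t_*$ so that this is at most $1/8$. Then, on a set of $\phi$-measure at least $1/2$, both sets $E$ satisfy
$$T^k\mathbf 1_E\ge e^{v_k}-e^{-L}\ge e^{-L}(e^{\beta L/4}-1).$$
This set has $\nu$-measure at least $cV(r)$, and on it both $u^a_{m_0+k}$ and $u^b_{m_0+k}$ are at least $c/V(r)$. Take $C_0=\max(L,2t_*+2)$. □

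**Theorem 14.** *Under Assumption B, there are constants $C$ and $\theta>0$, independent of $\epsilon$, such that for all $m\ge1$ and $a,b\in\Omega$,*
$$1-Ce^{-\operatorname{dist}(x_a,x_b)/\sqrt{m\epsilon}}\ \le\ \widetilde\Delta_m(a,b)^2\ \le\ C\left(\frac{\operatorname{dist}(x_a,x_b)+\sqrt\epsilon}{\sqrt{m\epsilon}}\right)^{\theta}.\tag{21}$$

*Proof.* By the triangle inequality and (19), $\langle u_m^a,u_m^b\rangle\le Ce^{-\delta(a,b)/r_m}/V(r_m)$. Since both squared norms are comparable to $1/V(r_m)$, the lower bound follows.

For the upper bound, we couple two chains with kernel $T$, started at $a$ and $b$, in successive attempts. At the start of attempt $j$, let $R_j$ be their $\delta$-distance plus $C_0h$. Run both chains for $\lceil C_0(R_j/h)^2\rceil$ rounds, with a maximal coupling of the endpoints. If the endpoints coincide, the chains move together from then on.

Conditionally on the past, Lemma 13 shows that the attempt succeeds with probability at least $c_0$, and (19) shows that $\mathbb ER_{j+1}\le CR_j$. By Hölder's inequality, still conditionally on the past,
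$$\mathbb E\big[R_{j+1}^{\theta'}\mathbf 1_{\text{failure}}\big]\le(CR_j)^{\theta'}(1-c_0)^{1-\theta'}\le(1-c_0/2)R_j^{\theta'}$$
for a small constant $\theta'\in(0,1)$.

Let $\mathcal T$ be the total number of rounds until success. Then $(h\sqrt{\mathcal T})^{\theta'}\le C\sum_jR_j^{\theta'}$, the sum being over the attempts made. Summing the geometric series gives $\mathbb E(h\sqrt{\mathcal T})^{\theta'}\le C(\delta(a,b)+h)^{\theta'}$. Therefore
$$\|u_m^a-u_m^b\|_1\le2\,\mathbb P(\mathcal T>m)\le C\big((\delta(a,b)+h)/r_m\big)^{\theta'}.$$

By Lemma 12, $T^j$ maps $L^1$ to $L^2$ with norm at most $CV(r_j)^{-1/2}$. For $m\ge2$, apply the $L^1$ bound at time $\lceil m/2\rceil$, and this bound for the remaining rounds. We obtain (21) with $\theta=2\theta'$. The case $m=1$ is trivial, since $\widetilde\Delta_1\le1$. □

**Corollary 15.** *Under Assumption B, let $m(a,b)$ be the least $m\ge1$ with $\widetilde\Delta_m(a,b)\le1/2$. Then*
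$$\sqrt{\epsilon\,m(a,b)}\asymp\operatorname{dist}(x_a,x_b)+\sqrt\epsilon.\tag{22}$$
*Moreover, suppose that the sensors are bilipschitz, that (i) and (ii) hold, and that $n\ge2$ independent samples are drawn from a law whose density with respect to $\mu$ lies between two positive constants. If $n\epsilon^{d_*/2}\ge C\log n$, then with probability at least $1-1/n$, the output of Algorithm 1 satisfies (21) and (22) for all pairs of samples and all $m$.*

*Proof.* The two bounds in (22) follow from the two bounds in (21). For the second assertion, take a maximal $h/2$-separated set in $\Omega$; it has at most $Ch^{-d_*}\le Cn$ points. Apply Chernoff's bound to the balls of radii $h/2$ and $2h$ about these points. With probability at least $1-1/n$, the empirical measure satisfies (iii), with a constant independent of $n$ and $h$. Theorem 14 then applies to the empirical measure. □

The toy problem satisfies Assumption B. The balanced algorithm therefore recovers the coordinate $X_1$, which the original algorithm erases.

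## 5 Conclusions

On closed manifolds, with conditionally independent sensor-specific variables, $C^{1,\alpha}$ sensors and positive $C^\alpha$ densities, the alternating-diffusion distance has been identified for $1/2<\alpha\le1$. For $1\ll m\ll1/\epsilon$, it is asymptotically an explicit function of the distance in the metric (1). At $\alpha=1/2$ the identity of [1] still holds, but the algorithm can lose a common coordinate. Like that identity, these two results concern the population operators.

Under Assumption B, the balanced algorithm needs only bilipschitz sensors, and it comes with a finite-sample guarantee. Its conclusion holds up to constant factors. Some such loss is unavoidable, because the model is unchanged by a bilipschitz change of the metric on $\mathcal X$. We do not claim that the exponent $\theta$ or the sample size in Corollary 15 is optimal.
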